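# Maximum Flow with Subpolynomial Traffic on Every Link

Claude

*Autonomous unpublished manuscript*

**Abstract.** The push–relabel method is local: a vertex stores data about its own edges and talks only to its neighbors. The almost-linear-time flow algorithms that came later rely on global data structures. We show that locality costs only a subpolynomial factor. In a connected $n$-vertex network with polynomially bounded integer capacities and costs, an exact maximum flow or minimum-cost circulation can be found by a deterministic asynchronous algorithm that sends $n^{o(1)}$ bits over each link *during its entire execution*. Apart from local computation inside two cited setup routines, a vertex of degree $\Delta$ uses $\Delta n^{o(1)}$ memory and instructions. The method lets each region of the network offer its surroundings a few artificial edges, backed by flow held in reserve. A region that communicates too often is relabeled, which makes its artificial edges wider.

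**Categories and Subject Descriptors:** C.2.4 [Distributed Systems]; F.2.2 [Nonnumerical Algorithms and Problems]

**Additional Key Words and Phrases:** Congestion, distributed algorithms, expanders, maximum flow, minimum-cost circulation

## 1. Introduction

Suppose that a flow network must compute its own maximum flow. Each vertex is a processor with a distinct $O(\log n)$-bit name. Adjacent vertices share a reliable, asynchronous, two-way link, which carries at most one network edge in each direction. A processor initially knows only its incident edges, and must learn the flow on them. The network is connected, and one processor starts the computation. Table I lists some bounds for this problem. Here $n$ counts vertices, $m$ counts edges, and $\Delta_v$ is the degree of $v$.

**Table I. Message bounds for exact maximum flow**

| Method | Total messages | Comment |
|---|---|---|
| Collect the network at one vertex | $O(nm)$ | $\Theta(m)$ memory at that vertex |
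| Shiloach–Vishkin with a synchronizer [3, 17] | $O(n^3)$ | $O(n\Delta_v)$ memory |
| Goldberg and Tarjan, with acknowledgments [17] | $O(n^2m)$ | $O(\Delta_v)$ memory |
| Goldberg and Tarjan, with a synchronizer [17] | $O(n^3)$ | $O(\Delta_v)$ memory |
| Cheriyan and Maheshwari [10] | $O(n^2\sqrt m)$ | synchronous |
| This paper (integer data bounded by $n^{O(1)}$) | $m^{1+o(1)}$ | $n^{o(1)}$ bits on every link |

Goldberg and Tarjan [17] designed their algorithm to be both fast and local. Since then the two goals have separated. Sequential running times have become almost linear [9] and recently nearly linear [26], by methods that are not local. Distributed work has concentrated on rounds; de Vos [25] obtains $n^{1/2+o(1)}(\sqrt n+D)$ rounds in networks of diameter $D$. For bipartite matching, Dufoulon et al. [12] use $\tilde O(n^2)$ messages. For two parties who split the edges, van den Brand et al. [6] and Gholizadeh and Jiang [16] use $\tilde O(n^{3/2})$ bits. Shekhovtsov and Hlaváč [22] adapt push–relabel to a network divided into regions, with a number of sweeps quadratic in the boundary size. Polylogarithmic traffic per link is known for shortest paths with nonnegative lengths [15]. We know of no earlier subpolynomial bound per link for exact flows.

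We prove that, for integer capacities and costs bounded by $n^{O(1)}$, each link need carry only
$$2^{O((\log n)^{0.999})}$$
bits, setup included (Theorem 5.4). The same factor bounds memory and work per incident edge, outside two cited setup routines. A bound on every link says much more than a bound on the total. If two large subnetworks are joined by $k$ links, then only $kn^{o(1)}$ bits pass between them, and this holds for all cuts at once. No vertex of small degree can act as a coordinator.

The algorithm arranges the network in a shallow tree of regions. Each region shows its parent a sparse set of *channels* between its boundary vertices. A channel is backed by reserved flow, so it stays usable when the interior of the region changes. A girth argument limits the number of channels needed, and the replacement of channels is paid for by a potential function. This bounds a weighted sum of the traffic. A relabeling rule adjusts the weights so that the bound holds for each region separately. Finally, the computation of each region is spread evenly over an expander.

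Several ingredients are borrowed. Minimum-ratio cycles with lazily updated prices come from Chen et al. [9]. We use the data structures of [8] and [19] as black boxes, so we do not give an independent proof of the almost-linear sequential bound. The girth argument is that of the greedy spanner [1], in the dynamic and congestion-limited forms of [5] and [8]. The tree of regions is an expander hierarchy [18], and the rounding is Cohen's [11]. Emulating a machine on an expander follows the idea of [14], with a router modeled on the multibutterfly [24]. Our contribution is the channel mechanism, the relabeling rule, and their analysis.

Section 2 presents a generic algorithm for a tree of communicating sites, and Section 3 analyzes it. Section 4 implements each site in almost-linear time. Section 5 embeds the sites in the network. Section 6 discusses limitations and open problems.

## 2. A Generic Algorithm on a Tree of Sites

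Let $G=(V,E)$ be a directed graph with integer capacities $c(e)\ge1$ and integer costs $\gamma(e)$. A *circulation* is a real function $f$ on the edges with zero net flow into every vertex. It is *feasible* if $0\le f\le c$. Its cost is $\gamma(f)=\sum_e\gamma(e)f(e)$. We write $-\mathrm{opt}$ for the least cost of a feasible circulation.

A walk may traverse edges in either direction. Its length is a sum over its traversals. Its cost and price are similar sums in which backward traversals count negatively.

A *tree of sites* is a rooted tree of height at most $h$, where $h\ge1$. Each edge of $G$ is held by one site. Site $A$ has a *bag* $V_A\subseteq V$ containing the ends of its edges, and the sites whose bags contain any given vertex form a subtree. The *boundary* $\partial A$ of a nonroot site is the intersection of its bag with that of its parent. Sites know their bags and boundaries, and communicate only along the tree.

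Each nonroot site has a *bandwidth* $k_A\ge\max(1,|\partial A|)$; for the root put $k_A=0$. We treat each edge as an extra child of its holder, with bandwidth 1. The *size* $s_A$ is the total bandwidth of the children of $A$. We assume that $|V_A|\le2s_A+k_A$, and that
$$s_A\le d\,k_A\qquad\text{for every nonroot site }A,\tag{1}$$
where $d$ is a power of two.

Let $N$ be a sufficiently large power of two that bounds $|V|$, $d$, the total bandwidth, the capacities, and the absolute costs. Logarithms are binary. Put $\nu=2^{\lceil(\log N)^{0.995}\rceil}$, and assume $\nu^{100h}\le N$. The other parameters are
$$q=2\log N,\quad g=\nu^3,\quad K=\nu^7,\quad T=\nu N,$$
$$\theta=\nu^{-12h-3},\quad \lambda=d/\theta,\quad \Gamma=2\nu^2/\theta^2,\quad \Xi=\nu^3d\Gamma.$$
The *scales* are the $S=13\log N+1$ powers of two from $1/N$ to $N^{12}$.

The algorithm works in *phases*. A phase is given a power of two $W\ge\max(\mathrm{opt},1)$ with $W\le N^3$, and sets $L=T/W$. The rest of this section describes one phase.

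**Weights.** Each edge and each nonroot site $X$ has a *label* $\omega_X$, initially 1. Its *weight* is
$$\beta_X=\max(\omega_X,\ \beta_A/(2d)),$$
where $A$ is its parent. The second term is omitted if $A$ is the root. A maximal period in which $\beta_X$ is constant is an *epoch* of $X$.

**Channels.** A *channel* of a nonroot site $A$ is an artificial edge $e$ between two vertices of $\partial A$. It has a cost $\gamma(e)$, a length $\rho(e)$ that is a scale, weight $\beta_A$, and *width* $u(e)=\beta_A/\rho(e)$. A channel is opened once and may later be closed. A closed channel keeps its flow but is not used again.

Edges and channels are called *elements*. The algorithm maintains a circulation $f$ on all elements and a *reserve* $r(e)\ge0$ on each. Both are initially zero, and $f$ need not be feasible. The *lower graph* of $A$ consists of its edges and the open channels of its children. Adding the open channels of $A$ gives its *local graph*.

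**Prices.** For an edge $e$ define
$$x=f-r,\qquad y=\max(x,\beta_eN^{-10}),\qquad t=\max(f/c,1),\qquad a=t^q/c,\qquad b=\beta_e/y.$$
The quantity $a$ penalizes congestion, and $b$ rewards unreserved flow. The *true price* of an edge is $L\gamma+a-b$. The true price of an open channel is $L\gamma+\rho f/u$.

Sites work with a *posted price* $\pi(e)$, which is rounded to a multiple of $\theta\rho(e)/8$. To *refresh* an edge is to set $\rho(e)$ to the largest power of two not exceeding $a+b$, and then to post its true price. All edges are refreshed initially. A channel is used by two sites, each of which occasionally reports the net flow it has pushed through the channel. The posted price is computed from the sum $\bar f(e)$ of the latest reports, so both sites agree on it.

**Meters.** A site keeps a *push meter* for every element of its local graph and a *reserve meter* for every element of its lower graph. Each meter has a limit. A meter may *fire* once it reaches half its limit. It must fire before the next operation if it has reached three quarters. The limits and the effects of firing are as follows.

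- Both meters of an edge have limit $\theta y/(64q)$, evaluated at the last refresh. When either fires, the edge is refreshed. Every refresh resets both meters.
- A push meter of a channel has limit $\theta u/8$. When it fires, the site reports and resets the meter. If now $|\bar f|\ge u$, the channel is closed as *broken*.
- The reserve meter of a channel has limit $u$. When it fires, the channel is closed as *exhausted*.

The *events* of an edge are the firings of its meters. The events of a site are the openings of its channels and the reports about them.

**Subroutines.** A site uses three subroutines, which we implement in Section 4.

1. The *cycle search* examines the local graph. It returns a closed walk whose posted price is at most $-\theta$ times its length, and which traverses no element more than $\nu^2$ times. Alternatively, it certifies that no closed walk has price below $-\nu\theta$ times its length.
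2. For each scale $\rho$, a nonroot site maintains a collection of *requests*. A request is a pair of boundary vertices, joined in the current lower graph by a known walk of length at most $\rho/K$. Boundary vertices within distance $\rho/\nu^8$ in the lower graph are joined by a chain of at most $\nu/2$ requests. If the lower graph changes $j$ times, at most $\nu^2(|V_A|+j)$ requests are ever made at one scale.
3. The *proximity test* takes two vertices of an unweighted graph. It returns a simple path of at most $g$ edges between them, or certifies that their distance exceeds $2\log N$.

For each scale, a nonroot site also keeps $\lambda$ graphs on $\partial A$, called *layers*. Their edges are called *tokens*.

A request is *served* by assigning it a path of channels. It becomes unserved again if one of those channels closes. An open channel is *available* until it has taken part in $g\Xi$ such assignments. Figure 1 gives the three basic operations.

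> **Push**$(A)$.
> *Applicability:* The cycle search at $A$ returns a walk.
> *Action:* Let $\delta$ be the largest power of two that is at most $1/(4\nu^2)$ times every push limit on the walk. Send $\delta$ around the walk. For each traversal, add $\delta$ to $A$'s push meter of that element.
>
> **Reserve**$(A,\rho,v,w)$.
> *Applicability:* $\{v,w\}$ is an unserved request of $A$ at scale $\rho$.
> *Action:* Let $u=\beta_A/\rho$.
> (a) If the proximity test finds a $v$–$w$ path among the available channels of $A$ of length $\rho$, serve the request with this path.
> (b) Otherwise, if the test finds no $v$–$w$ path in some layer, add a token $\{v,w\}$ to that layer. The token records the walk of the request and its cost. For each traversal in the walk, add $4u/\lambda$ to the reserve and the reserve meter of that element.
> (c) Otherwise, remove the path found from each of the $\lambda$ layers, and open a channel from $v$ to $w$ of length $\rho$. Its cost is the average cost of these paths.
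>
> **Relabel**$(X)$.
> *Applicability:* $X$ has had at least $\Gamma k_X$ events in its current epoch.
> *Action:* Set $\omega_X\leftarrow2\beta_X$ and update the weights of $X$ and its descendants. Every edge whose weight changes is refreshed. Every site whose weight changes closes its channels and empties its layers.
>
> FIG. 1. The basic operations.

Relabeling is done as soon as it applies. The other operations may be done in any order. The phase ends when no operation applies.

The *volume* of a push or token is the amount sent or reserved times the length of its walk. A token of $A$ therefore has volume at most $4\beta_A/(\lambda K)$.

**LEMMA 2.1.** *Suppose that all weights are at most $4N$. Then:*

(i) *No meter exceeds its limit.*

(ii) *Each firing on an element of weight $\beta$ accounts for volume at least $\theta\beta/(256q)$.*

(iii) *Even during an operation, the posted price of each edge and open channel is within $\theta\rho/2$ of its true price, and each edge satisfies $\rho/2\le a+b\le3\rho$.*

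PROOF. For every meter, the length of the element times the limit is at least $\theta\beta/(128q)$. For an edge this follows from $\rho>b/2$ at the last refresh. This proves (ii).

A push adds at most a quarter of the limit to any meter. An element on the walk of a token has weight $\beta\ge\beta_A/(2d)$. The volume of the token is thus at most $8\theta\beta/K$, so it too adds less than a quarter of the limit. This proves (i).

Let $\sigma$ be the limit for an edge. Between refreshes, $y$ moves by at most $2\sigma$, and $\max(f,c)$ moves by at most $\sigma$. Since $\max(f,c)\ge y$, each of $a$ and $b$ changes by a fraction at most $\theta/16$. For a channel, $|f-\bar f|\le\theta u/4$. Adding the rounding error gives (iii). □

## 3. Correctness and Termination

We first bound the number of events, and then show that a completed phase makes progress. Until Lemma 3.5 we consider an initial part of a phase throughout which
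$$\sum_X k_X\beta_X\le4N.\tag{2}$$

Under (2), each $X$ has $O(\log N)$ epochs. An epoch has at most $3\Gamma k_X$ events, because one operation causes at most one report per open channel. The lower graph of $A$ therefore changes $O(\Gamma s_A\log N)$ times. By (1), a nonroot site makes at most $\Xi k_A$ requests at each scale.

To *unwind* $f$, process the sites from the top down. Divide the flow on each channel, open or closed, equally among its $\lambda$ token paths. Then send the flow of each token along its recorded walk. The result is a circulation $F$ on $G$. Write $x^-=\max(-x,0)$ and $\tau=\max_e t(e)$.

**LEMMA 3.1.** *Unwinding preserves cost, and every edge satisfies $-x^-\le F\le2\tau c+x^-$.*

PROOF. Cost is preserved by the definition of channel costs. We claim that unwinding changes the flow on an element by at most its reserve before that element is itself unwound. This is trivial for the children of the root. Suppose that it holds for the channels of $A$. Each of them has $|f|\le2u$ and $r\le u$, so it carries at most $4u$ in absolute value. A token belongs to at most one channel, and hence carries at most the amount $4u/\lambda$ that it reserved. The claim follows for the children of $A$.

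Each edge thus satisfies $x=f-r\le F\le f+r=2f-x$. □

Let $P$ be the total volume of all pushes and $R$ that of all tokens. Let $Z$ be the total weight of all channels opened, and $Y$ that of all channels broken.

**LEMMA 3.2.** *We have $Z\le24SN+2g(Y+2R)$ and $3R\le SN+Y/20$.*

PROOF. A graph with $k\le N$ vertices and at least $2k$ edges has a subgraph of minimum degree three. Breadth-first search in that subgraph finds a cycle of length at most $2\log N+1$. By the proximity test, no layer contains such a cycle, and neither does the graph of available channels of one scale. Each of these graphs therefore has fewer than $2k_A$ edges.

Fix a site, an epoch, and a scale. Write $k=k_A$. Suppose that $o$ channels are opened and $j$ are broken or exhausted. Each closing makes at most $g\Xi$ requests unserved, so there are at most $\Xi k+g\Xi j$ assignments. Each assignment uses at most $g$ channels, so at most $k+gj$ channels reach their allowance of $g\Xi$. Hence
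$$o\le2k+(k+gj)+j\le3k+2gj.$$
At most $2k\lambda$ tokens remain in the layers, and each opening removes at most $g\lambda$. The total volume of the tokens is thus at most $(4\beta_A/K)(2k+go)$.

A weight at least doubles from one epoch to the next. By (2), the sum of $\beta_Ak_A$ over all sites, epochs, and scales is at most $B=8SN$. An exhausted channel of weight $\beta$ has received token volume at least $\beta/2$, so the exhausted channels weigh at most $2R$ in total. Summing gives
$$Z\le3B+2g(Y+2R),\qquad R\le\frac4K(2B+gZ)\le\frac{20B+8Y+16R}{\nu}.$$
The lemma follows because $\nu$ is large. □

Regard $a$ as a function of $f$, and $b$ as a function of $x$. Define the potential
$$\Phi=L\gamma(f)+\sum_{\text{edges}}\left(\int_0^{f}a-\int_0^{x}b\right)+\sum_{\text{open channels}}\frac{\rho f^2}{2u}.$$
The first term includes all elements, closed channels among them. The derivative of $\Phi$ with respect to the flow on an edge or open channel is its true price.

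**LEMMA 3.3.** *We have $\Phi+\theta P/2+Y/5\le SN$.*

PROOF. Initially $\Phi=0$. By Lemma 2.1(iii), a push lowers $\Phi$ by at least $\theta/2$ times its volume. Since $b\le3\rho$, a token raises $\Phi$ by at most three times its volume.

A channel that breaks has $|f|\ge3u/4$, so closing it lowers $\Phi$ by at least a quarter of its weight. Openings and other closings do not raise $\Phi$. Increasing the weight of an edge does not raise $\Phi$ either: it leaves $b$ unchanged for $x\le0$, and does not decrease $b$ for $x>0$.

Thus $\Phi\le3R-\theta P/2-Y/4$, and Lemma 3.2 applies. □

Put $\Pi=\sum_e t(e)^{q+1}$ and $\chi=\sum_e x^-(e)$, with both sums over edges.

**LEMMA 3.4.** *We have $\tau\le2$, $\chi\le N^{-8}$, $P\le12T/\theta$, $Y\le30T$, and $R\le T$.*

PROOF. For each edge,
$$\int_0^f a\ge\frac{t^{q+1}-1}{q+1}-x^-,\qquad -\int_0^x b\ge N^{10}x^--\beta_e\bigl(1+\ln(\tau N^{11})\bigr).$$
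By (2) and Lemma 3.1,
$$\Phi\ge L\gamma(F)+\frac{\Pi}{q+1}+(N^{10}-1)\chi-O(N\log(\tau N)).\tag{3}$$

Decompose $F$ into simple cycles that agree with it in sign. Remove the cycles through edges with negative flow. Then remove enough of the others to bring every edge down to at most $2\tau c$. By Lemma 3.1, the amount removed is at most $\chi$. Each cycle has absolute cost at most $N^2$, and what remains is $2\tau$ times a feasible circulation. Hence $\gamma(F)\ge-2\tau W-N^2\chi$.

Since $L\le T\le N^2$, Lemma 3.3 and (3) give
$$\frac{\Pi}{q+1}+\frac{N^{10}\chi}{2}+\frac{\theta P}{2}+\frac Y5\le3\tau T.$$
Now $\Pi\ge\tau^{q+1}$, so $\tau^q\le3(q+1)T\le N^2$. Therefore $\tau\le2$. The other bounds follow from the last display and Lemma 3.2. □

The next lemma turns these global bounds into a bound for each site.

**LEMMA 3.5.** *Inequality* (2) *holds throughout the phase. Each $X$ therefore has $O(\Gamma k_X\log N)$ events.*

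PROOF. The inequality holds initially and can fail only at a relabeling. Suppose that it holds until a given relabeling. Give each event of $X$ the weight that $X$ had at the time. By Lemmas 2.1, 3.2, and 3.4, the events so far have total weight at most
$$Z+\frac{256q}{\theta}(P+R)=O(qT/\theta^2)\le\Gamma N/2.$$

Relabeling $X$ increases $\sum k\omega$ by at most $2k_X\beta_X$. This is at most $2/\Gamma$ times the weight of the events in the epoch that the relabeling ends. Initially $\sum k\omega\le N$. Hence $\sum k\omega\le2N$ after the given relabeling.

By (1), the descendants at distance $i$ from a nonroot site $A$ have total bandwidth at most $d^ik_A$. The label of $A$ contributes at most $\omega_A(2d)^{-i}$ to each of their weights. Thus $\sum k\beta\le2\sum k\omega\le4N$. □

**COROLLARY 3.6.** *The phase terminates, and site $A$ performs $(s_A+k_A)(d\nu^h)^{O(1)}$ operations.*

PROOF. Each push advances some meter of $A$ by at least $1/(8\nu^2)$ of its limit. The meters of $A$ are created or reset $O(\Gamma(s_A+k_A)\log N)$ times in total. Assignments and tokens were counted in the proof of Lemma 3.2, where $j\le o\le3\Gamma k_A$. □

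We turn to the state at the end of a phase. Let $G_A$ consist of the edges held in the subtree of $A$, with lengths $\rho$. By Lemma 3.4, these lengths lie between $1/N$ and $2N^{10}$.

**LEMMA 3.7.** *Let $A$ be a nonroot site of height $i$, and let $v,w\in\partial A$ have finite distance $D$ in $G_A$. At the end of the phase, the open channels of $A$ contain a $v$–$w$ walk of length at most $\nu^{12(i+1)}D$.*

PROOF. Use induction on $i$, and assume $v\ne w$. On a shortest path, a maximal subpath held in the subtree of a child site has both ends in the boundary of that child. Replace each such subpath by channels of the child. This gives a walk of length at most $\nu^{12i}D$ in the lower graph.

Let $\rho$ be the least power of two with $\rho\ge\nu^{8+12i}D$. It is a scale, since $1/N\le D\le2N^{11}$. A chain of at most $\nu/2$ requests at this scale joins $v$ to $w$. Each is served by at most $g$ channels. The resulting walk has length at most $(\nu/2)g\rho\le\nu^{12(i+1)}D$. □

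**LEMMA 3.8.** *If $\mathrm{opt}\ge W/2$, then $\gamma(F)\le-W/(16q)$ at the end of the phase.*

PROOF. At each site $A$, give a traversal of $e$ the value $\pm\pi(e)+\nu\theta\rho(e)$, according to its direction. The cycle search certifies that no cycle is negative. Shortest-path distances therefore give a function $p_A$ on $V_A$ such that
$$|p_A(w)-p_A(v)-\pi(e)|\le\nu\theta\rho(e)$$
for every element $e=(v,w)$ of the local graph. We combine these functions into one.

Let $B$ be a child site of $A$. Across an open channel $e$ of $B$, the difference $p_A-p_B$ changes by at most $2\nu\theta\rho(e)$. By Lemma 3.7, this difference is Lipschitz on $\partial B$, in the metric of $G_B$, with constant
$$\epsilon=2\nu\theta\nu^{12h}=2/\nu^2.$$
Extend it to $V$ by
$$\xi_B(v)=\min_{z\in\partial B}\bigl(p_A(z)-p_B(z)+\epsilon\operatorname{dist}_{G_B}(z,v)\bigr),$$
taking $\xi_B=0$ on components that miss $\partial B$. The extension has the same Lipschitz constant.

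On $V_A$, let $p$ equal $p_A$ plus the sum of $\xi_B$ over all nonroot ancestors $B$ of $A$, including $A$ itself. The definitions at a parent and a child agree on their common vertices. The bags containing a vertex form a subtree, so $p$ is well defined.

Let $e=(v,w)$ be an edge held by $A$. It lies in $G_B$ for every ancestor $B$. By Lemma 2.1,
$$p(w)-p(v)\le L\gamma(e)+a-b+(\theta/2+\nu\theta+h\epsilon)\rho(e)\le L\gamma(e)+2a,$$
because the error term is at most $\rho(e)/2\le a+b$. Multiply by an optimal circulation and sum over the edges. The left side vanishes, which leaves
$$L\cdot\mathrm{opt}\le2\sum_e c(e)a(e)\le2\Pi.$$
Thus $\Pi\ge T/4$. Lemma 3.3 and (3) now give
$$L\gamma(F)\le-\frac{T}{4(q+1)}+O(N\log N)\le-\frac{T}{16q}.\qquad\square$$

**THEOREM 3.9.** *A minimum-cost circulation can be found in $O(\log^2N)$ phases.*

PROOF. Suppose that a phase ends with $\gamma(F)\le-W/(16q)$. By Lemmas 3.1 and 3.4, we have $-1<F/8\le c$. Subtract $N^4$ from the cost of every edge on which $F<0$. Since $\chi\le N^{-8}$, the modified cost of $F/8$ is at most $-W/(256q)$.

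The values of $F/8$ are dyadic rationals with $O(h\log N)$ bits. Round them one binary digit at a time, as in [11]. The edges whose last fractional digit is 1 meet every vertex an even number of times, so they split into closed trails. Send one unit of that digit around each trail, in a direction that does not increase the modified cost. Every value stays between its original floor and ceiling.

No edge ends at $-1$, since the modified cost would then be at least $N^4-N^3>0$. We obtain a feasible integral circulation of cost at most $-W/(256q)$.

Start with the zero circulation and $W=N^3$. Run each phase on the current residual network. This at most doubles the number of edges, a factor that we absorb in $d$ and $N$. If $\gamma(F)\le-W/(16q)$, round and augment. Otherwise Lemma 3.8 allows us to halve $W$. Each value of $W$ lasts $O(q)$ phases. When $W<1$, integrality gives $\mathrm{opt}=0$. □

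## 4. Use of Dynamic Forests

A *forest over* a graph $H$ is a forest whose nodes are copies of vertices of $H$. Each of its edges is either a copy of an edge of $H$ or a zero-length edge between copies of one vertex. Each vertex and edge of $H$ has at most $\nu$ copies. We use the following known results.

**THEOREM 4.1.** *Let $H$ have $N^{O(1)}$ vertices and undergo $N^{O(1)}$ edge insertions and deletions. Suppose that lengths are positive, and that lengths and prices have $O(\log N)$ bits. Each of the following can be maintained deterministically in amortized time $\nu$ per vertex, edge, and update, with all forest changes reported explicitly.*

(a) [8, Section 3]. *A forest over $H$ and a closed walk made of at most $\nu$ edges and forest paths. Whenever the minimum price-to-length ratio $\mu$ of a cycle is negative, the walk has ratio at most $\mu/\nu$.*

(b) [8, Sections 4 and 6]. *For a given radius $D$, a forest over $H$ with some nodes marked. Any two vertices within distance $D$ have marked copies in a common tree. Any two marked nodes of a tree are joined in it by a path of length at most $\nu D$.*

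(c) [19, Theorem 1.2 and its path-reporting extension]. *A structure that returns $\nu$-approximate distances in time $\nu$, and $\nu$-approximate shortest paths in time $\nu$ per edge.*

The factors in these papers are at most $\exp(O(\log^{167/168}N\log\log N))$, which is less than $\nu$. Restrictions on degree are removed by replacing each vertex with a path of negligible length.

**THEOREM 4.2.** *Under the assumptions of Section 2, the sites can deterministically compute a minimum-cost circulation, with only one site active at a time. Site $A$ takes $(s_A+k_A)(d\nu^h)^{O(1)}$ steps on a random-access machine, and exchanges $k_A\nu^{O(h)}$ bits with its parent.*

PROOF. *Numbers.* Every element has $|\gamma(e)|\le N^2\rho(e)$. This is clear for edges. It passes to channels because $g\le K$. Together with Lemma 3.4, it shows that lengths and posted prices have $O(\log N)$ bits. Channel costs and unwound flows involve at most $h$ divisions by $\lambda$, so they have $O(h\log N)$ bits.

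*Subroutines.* Theorem 4.1(a) supplies the cycle search. Part (c) supplies the proximity test: return a path if the distance estimate is at most $2\nu\log N$.

For requests at scale $\rho$, apply part (b) to the lower graph with $D=\rho/\nu^8$. In each tree, keep the marked copies of boundary vertices in Euler-tour order in a balanced search tree. The requests are the parent–child pairs of the search tree, and their walks are the corresponding forest paths. Any two nodes of a search tree are joined by $O(\log N)$ requests. Each forest change causes a constant number of splits and joins, and so creates only polylogarithmically many requests. These are the properties required in Section 2.

*Meters.* Store the forests as dynamic trees [23]. These support sums, minima, and additions along a path in logarithmic time. Each copy of an element accumulates its own contribution to a meter. The contribution is transferred to a common counter when it reaches $1/(8\nu^2)$ of the limit, or when the copy is removed.

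The meter fires when the counter reaches half the limit, and all copies are then read. There are at most $\nu^2$ copies, so a meter that has not fired is below five eighths of its limit. Transfers not caused by removals number $O(\nu^2)$ per meter between resets. Signed flows are accumulated on the same copies.

*Scheduling.* To *discharge* a site, perform operations there until none applies. Then discharge a child site that has not yet been discharged, or whose channels or weight have changed since its last discharge. Repeat until there is no applicable operation and no such child. Discharging the root executes a phase. Every call after the first to a given child is charged to a report, closing, or change of weight for that child. Lemma 3.5 now bounds the communication, and Corollary 3.6 bounds the time.

*Unwinding.* A parent sends one number for each channel of a child. The child then knows the flow on every token. It replays its recorded forest changes, adding the flow of each token along its path at the moment that token was made. The cost of $F$ is summed up the tree.

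*Rounding.* For each digit, proceed from the leaves upward. A site joins its own edges and the trails reported by its children into closed trails and trails between distinct odd-degree vertices. It orients the closed trails itself. The odd-degree vertices lie in $\partial A$, so it reports at most $k_A/2$ trails, each by its ends and cost. Orientations are then passed downward.

All these costs are incurred $O(\log^2N)$ times, by Theorem 3.9. □

## 5. Distributed Implementation

The initiator first builds a spanning tree and distributes a suitable $N=n^{O(1)}$. For maximum flow, we add a return path from sink to source through new vertices, simulated along the tree. The path has large capacity and total cost $-1$.

Next, replace each vertex by a directed cycle of zero cost and large capacity, with one node for each incident edge. The original processor simulates these nodes. We may therefore assume that $G$ has maximum degree three. Set
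$$d=2^{\lceil(\log N)^{0.999}\rceil}.$$

A bounded-degree graph is a *$\phi$-expander* if every set $U$ of at most half its nodes has at least $\phi|U|$ outgoing edges. Explicit $\Omega(1)$-expanders of every size are obtained from those of [13] by merging nodes. We need three more known results.

**THEOREM 5.1.** *The following hold for graphs of size $N^{O(1)}$, by deterministic algorithms.*

(a) [7]. *In $(\nu/\varepsilon)^{O(1)}$ synchronous rounds, a bounded-degree network can partition itself into induced $(\varepsilon/\nu)^{O(1)}$-expanders. At most an $\varepsilon$ fraction of its edges run between parts.*

(b) [7]. *In a bounded-degree $\phi$-expander, suppose that each node is the source and destination of at most $\ell$ messages. All can be delivered in $\ell(\nu/\phi)^{O(1)}$ rounds.*

(c) [20], following [18]. *Let $H$ have polynomially bounded integer edge weights, and let $\phi\le1/\nu$. In sequential time $|H|(\nu/\phi)^{O(1)}$, it can be partitioned into clusters, with total weight at most $\nu\phi\operatorname{vol}(H)$ between clusters. Every cut of a cluster $X$ has weight at least the minimum, over its two sides $U$, of*
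$$\phi\operatorname{vol}_{H[X]}(U)+w(U,V(H)\setminus X)/\nu.$$

Here vol denotes total weighted degree, and $w$ denotes total edge weight. A round sends $O(\log N)$ bits over each edge, and can be simulated asynchronously at the same cost [3].

**LEMMA 5.2.** *Consider a random-access program that takes at most $\ell M$ steps, with $1\le\ell\le N^{O(1)}$. A bounded-degree $\phi$-expander on $M\le N$ nodes can execute it with $\ell(\nu/\phi)^{O(1)}$ bits per edge, provided that at most $\ell$ input or output instructions concern any one node. The same bound holds for work and memory per node, outside an initial use of Theorem* 5.1(b).

PROOF. Number the nodes consecutively. Represent the memory by a binary trie. Every access, whether a read or a write, reads the records on one path of the trie and replaces them by fresh copies. Store the $j$th record created at node $j\bmod M$. Each record is read at most once.

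Let the registers of the machine travel from record to record as a message. Each node is then the source and destination of at most $\ell_0=O(\ell\log N)$ messages. It remains to route them on-line.

By letting each node simulate at most $\nu$ nodes, assume that $M$ is a power of $\nu$. Write addresses in base $\nu$. Place an explicit expander on every class of addresses with a common prefix.

A message corrects one digit at each stage. Suppose that it is at $v$ and must next enter the class $C$. Let $v'\in C$ be obtained by correcting that digit of $v$. The *candidates* are the nodes within distance $O(\log\nu)$ of $v'$ in the expander on $C$. The message polls these $\nu^{O(1)}$ candidates and moves to one that has received the fewest messages at this stage.

Choose the radius so that every set $U$ of nodes that can send to $C$ has at least $\min(|U|,|C|/2)$ candidates. This is possible because correcting a digit shrinks $U$ by a factor of at most $\nu$.

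Suppose that each node has load at most $\ell_i$ after stage $i$, where $\ell_i\ge\ell_0$. At most $\ell_i\min(|U|,|C|)$ messages go from $U$ to $C$. By Hall's theorem, they have an assignment to candidates with load at most $2\ell_i$. The greedy rule is within $O(\log N)$ of the best assignment [4]. Thus we may take $\ell_{i+1}=O(\ell_i\log N)$. There are $O((\log N)^{0.005})$ stages, so all loads are at most $\nu\ell_0$.

The candidate graph has degree $\nu^{O(1)}$. Route one message for each of its edges by Theorem 5.1(b), record the paths, and use these paths thereafter. □

We now construct nested partitions $\mathcal P_0,\dots,\mathcal P_j$ of $V$ into *clusters*, beginning with singletons and ending with $\{V\}$. For each $i<j$ we also construct a bounded-degree graph $G_i$.

The graph $G_i$ has one *block*, an $\Omega(1)$-expander, for each cluster of $\mathcal P_i$. The blocks are joined by one *real edge* for each edge of $G$ between clusters. We take $G_0=G$. For $i\ge1$, a block has one node for each of its real edges.

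**LEMMA 5.3.** *With $d^{O(1)}$ bits per edge, the network can construct these objects so that $j=O(\log_dN)$ and the following hold.*

(i) *The nodes and edges of $G_i$ are simulated by vertices and paths of $G$. Each vertex of $G$ is used by $O(\nu^{5i})$ of them.*

(ii) *The graph $G_i$ contains a family of $d^{-O(1)}$-expanders, called machines, and each node lies in at most two. Each cluster $A\in\mathcal P_{i+1}$ is assigned to a machine containing the blocks of its child clusters. The nodes of the block of $A$ are simulated at nodes of those blocks, at most three at each.*

PROOF. Given $G_i$, apply Theorem 5.1(a) with $\varepsilon=1/d$. A block with more than half its nodes in one part joins the *group* of that part. Every other block forms a group alone. Each block can make this decision using Lemma 5.2.

Call a node *stray* if its part contains at most half of its block. Since blocks expand, there are $O(|G_i|/d)$ stray nodes. A real edge between groups either joins two parts or touches a stray node. There are thus $O(|G_i|/d)$ such edges.

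The machine of a solitary block is the block itself. The machine of a part $X$ is the union of $X$ and the blocks in its group. To check its expansion, take a cut with $z$ edges, and let $U$ be the side with $|U\cap X|\le|X|/2$. Then $|U\cap X|\le d^{O(1)}z$. Blocks that lie at most three quarters in $U$ contribute $O(z)$ nodes to $U$. Every other block has at least a quarter of its nodes in $U\cap X$. Hence $|U|\le d^{O(1)}z$.

Each machine now performs the following sequential computation, using Lemma 5.2. It contracts the blocks of its group. It replaces every real edge leaving the group by a pendant edge of weight $d$; the other real edges have weight 1. It then applies Theorem 5.1(c) with $\phi=1/d$. The resulting sets of blocks define the clusters of $\mathcal P_{i+1}$. The total volume over all groups is $O(|G_i|)$, so $|G_{i+1}|=O(\nu|G_i|/d)$. This gives the bound on $j$.

Call the ends of the real edges leaving a new cluster its *ports*. By Theorem 5.1(c), a cut of the cluster with $z$ edges that respects blocks has at most $\nu z$ ports on one side. Indeed, place each pendant vertex of the cluster with its neighbor. A pendant edge then contributes at least $1/\nu$ to the displayed expression, whether or not it belongs to the cluster.

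An arbitrary cut with $z$ edges can be made to respect blocks by moving $O(z)$ nodes. It therefore has $O(\nu z)$ ports on one side.

Take an explicit expander on the ports as the new block, and regard its edges as unit demands within the cluster. By the $O(\log N)$ flow–cut gap [21], these demands have a fractional routing with congestion at most $\nu^2$.

We find an integral routing by the method of [2]. Give an edge with current load $z$ the length $(1+1/(4\nu^3))^z$. Route the demands in turn along $2\nu$-approximate shortest paths, using Theorem 4.1(c) with lengths rounded to powers of two.

Let $\Lambda$ be the total edge length after any number of demands. By the fractional routing, the distances of the demands sum to at most $\nu^2\Lambda$. The total length has thus increased by at most
$$\frac{2\nu}{4\nu^3}\,\nu^2\Lambda=\Lambda/2.$$
So $\Lambda$ is at most twice the number of edges, and every load is $O(\nu^3\log N)$. This also bounds the total number of edges on the paths, and hence the running time. The machine writes the paths into routing tables at the nodes of $G_i$. This proves (i) and (ii).

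The step sends $d^{O(1)}$ bits over each edge of $G_i$. Since $\nu^{5j}\le d$, the whole construction sends $d^{O(1)}$ bits over each edge of $G$. □

**THEOREM 5.4.** *In a connected asynchronous network with integer capacities and costs of absolute value $n^{O(1)}$, a maximum flow or minimum-cost circulation can be computed deterministically with $2^{O((\log n)^{0.999})}$ bits on each link. Vertex $v$ uses $\Delta_v2^{O((\log n)^{0.999})}$ instructions and bits of memory, apart from local computation inside the routines of Theorem* 5.1(a) *and* (b). *Those routines run only during setup and do not examine capacities or costs.*

PROOF. Make each cluster a site, and let each edge be held by the singleton of its tail. Put both ends of an edge in every bag on the tree path between their singletons. The bags containing a vertex then form a subtree. The boundary of a cluster consists of the ends of the edges that join it to the rest of $G$. Let its bandwidth be twice the number of these edges.

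A nonroot site may violate (1). If so, insert above it a chain of sites whose bags equal its boundary. Give the original site bandwidth $\lceil s_A/d\rceil$. Divide by $d$, rounding upward, at each step of the chain, stopping at the original bandwidth. The height becomes
$$h=O(\log_d^2N)=O((\log N)^{0.002}),$$
so $\nu^{100h}\le d\le N$. Theorem 4.2 applies.

A singleton runs at its own vertex. Every other cluster, with its chain, runs on the machine assigned to it. The sites on a machine with $M$ nodes have total size and bandwidth $O(M\log N)$. Together they take $Md^{O(1)}$ steps.

Messages from the top of a chain to its parent, and the replies, pass through the nodes of the cluster's block in rotation. By Lemma 5.3(ii), each such node is accessible to both parties. By Theorem 4.2, it handles $d^{O(1)}$ bits.

Lemma 5.2 now bounds the traffic, work, and memory at each edge and node of $G_i$ by $d^{O(1)}$. Lemma 5.3(i) gives the same bound in $G$. Each original vertex $v$ simulates $O(\Delta_v)$ vertices of $G$. □

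**COROLLARY 5.5.** *If the capacities are arbitrary integers at most $U$, and the costs remain polynomially bounded integers, then $n^{o(1)}\log(2U)$ bits per link suffice.*

PROOF. Introduce the bits of the capacities one at a time. After an optimal circulation is doubled, each capacity exceeds its doubled value by at most one. The difference to a nearest new integral optimum splits into negative unit cycles. Each cycle uses one of the new units, so there are at most $|E|$ cycles. We may thus cap the residual capacities at $|E|$ and apply Theorem 5.4. □

## 6. Remarks

Three limitations suggest further work.

The first is time. After setup there is a single point of control, so we prove only an $m^{1+o(1)}$ bound on elapsed time. The generic algorithm allows pushes and reservations in any order, and different sites could work at once. We do not know whether subpolynomial traffic per link is compatible with $n^{1+o(1)}$ time on dense networks.

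The second is integrality. The bounds of [17] hold for real capacities. It remains open whether $n^{o(1)}$ messages per link suffice when capacities are real and each message holds one number.

The third is the size of the subpolynomial factor, which makes the algorithm impractical. Better data structures would reduce it, but the stretch in Lemma 3.7 would still multiply from level to level. A polylogarithmic bound per link seems to require a way of avoiding that accumulation.

## References

1. Althöfer, I., Das, G., Dobkin, D., Joseph, D., and Soares, J. On sparse spanners of weighted graphs. *Discrete Comput. Geom. 9* (1993).
2. Aspnes, J., Azar, Y., Fiat, A., Plotkin, S., and Waarts, O. On-line routing of virtual circuits with applications to load balancing and machine scheduling. *J. ACM 44* (1997).
3. Awerbuch, B. Complexity of network synchronization. *J. ACM 32* (1985).
4. Azar, Y., Naor, J., and Rom, R. The competitiveness of on-line assignments. *J. Algorithms 18* (1995).
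5. Bhattacharya, S., Saranurak, T., and Sukprasert, P. Simple dynamic spanners with near-optimal recourse against an adaptive adversary. In *Proc. ESA*, 2022.
6. van den Brand, J., Song, Z., and Weng, A. Computing flows in subquadratic space. arXiv:2605.09547, 2026.
7. Chang, Y.-J., and Saranurak, T. Deterministic distributed expander decomposition and routing with applications in distributed derandomization. In *Proc. FOCS*, 2020.
8. Chen, L., Kyng, R., Liu, Y. P., Meierhans, S., and Probst Gutenberg, M. Almost-linear time algorithms for incremental graphs: Cycle detection, SCCs, s-t shortest path, and minimum-cost flow. In *Proc. STOC*, 2024. Full version arXiv:2311.18295.
9. Chen, L., Kyng, R., Liu, Y. P., Peng, R., Probst Gutenberg, M., and Sachdeva, S. Maximum flow and minimum-cost flow in almost-linear time. In *Proc. FOCS*, 2022.
10. Cheriyan, J., and Maheshwari, S. N. Analysis of preflow push algorithms for maximum network flow. *SIAM J. Comput. 18* (1989).
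11. Cohen, E. Approximate max-flow on small depth networks. *SIAM J. Comput. 24* (1995).
12. Dufoulon, F., Pai, S., Pandurangan, G., Pemmaraju, S., and Robinson, P. Message optimality and message-time trade-offs for APSP and beyond. arXiv:2504.21781, 2025.
13. Gabber, O., and Galil, Z. Explicit constructions of linear-sized superconcentrators. *J. Comput. Syst. Sci. 22* (1981).
14. Ghaffari, M., and Li, J. New distributed algorithms in almost mixing time via transformations from parallel algorithms. In *Proc. DISC*, 2018.
15. Ghaffari, M., and Trygub, A. A near-optimal low-energy deterministic distributed SSSP with ramifications on congestion and APSP. In *Proc. PODC*, 2024.
16. Gholizadeh, H., and Jiang, Y. A subquadratic two-party communication protocol for minimum cost flow. arXiv:2510.03427, 2025.
17. Goldberg, A. V., and Tarjan, R. E. A new approach to the maximum-flow problem. *J. ACM 35* (1988).
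18. Goranci, G., Räcke, H., Saranurak, T., and Tan, Z. The expander hierarchy and its applications to dynamic graph algorithms. In *Proc. SODA*, 2021.
19. Kyng, R., Meierhans, S., and Probst Gutenberg, M. A dynamic shortest paths toolbox: Low-congestion vertex sparsifiers and their applications. In *Proc. STOC*, 2024. Full version arXiv:2311.06402.
20. Li, J. Deterministic mincut in almost-linear time. In *Proc. STOC*, 2021.
21. Linial, N., London, E., and Rabinovich, Y. The geometry of graphs and some of its algorithmic applications. *Combinatorica 15* (1995).
22. Shekhovtsov, A., and Hlaváč, V. A distributed mincut/maxflow algorithm combining path augmentation and push-relabel. arXiv:1109.1146, 2011.
23. Sleator, D. D., and Tarjan, R. E. A data structure for dynamic trees. *J. Comput. Syst. Sci. 26* (1983).
24. Upfal, E. An $O(\log N)$ deterministic packet-routing scheme. *J. ACM 39* (1992).
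25. de Vos, T. Minimum cost flow in the CONGEST model. arXiv:2304.01600, 2023.
26. *Maximum flow and minimum-cost flow in near-linear time.* arXiv:2612.21496, 2026.
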